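# Identifiability of Nonsmooth Systems Is Undecidable Even at Full Lexicographic Sensitivity Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**—The lexicographic sensitivity rank condition (L-SERC) is a test for partial identifiability of nonsmooth systems. It is shown that no algorithm can complete it to a decision procedure for local structural identifiability. The systems constructed have linear dynamics, rational data, and a scalar sensor with two absolute values. For almost every choice of $4n_p-3$ sampling times, where $n_p$ is the number of parameters, they pass the test at every parameter and in every direction. Nevertheless: (i) for one fixed system on $[0,1]$, with an explicit $C^\infty$ input, neither the identifiable nor the unidentifiable rational parameters are recursively enumerable, and the same holds for a stable autonomous system on $[0,\infty)$; (ii) for nilpotent dynamics and constant input on $[0,1]$, identifiability at the origin is $\forall\mathbb R$-complete; and (iii) one globally identifiable system needs a dense set of sampling times, even near the origin. With one absolute value and identifiable linear pieces, identifiability at the origin has a finite certificate in each of these settings.

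## I. Introduction

For a smooth model, a sensitivity matrix of full column rank proves that the parameters can be recovered locally from the output. This paper asks how much remains to be decided when the model is nonsmooth and all of its sensitivity matrices have full rank. It suffices to study the systems

$$
\dot x(t)=Ax(t),\qquad x(0)=B\theta,\qquad y(t)=c^{\rm T}x(t)+F\big(p^{\rm T}x(t),\,u(t)\,q^{\rm T}x(t)\big), \tag{1}
$$

with state $x\in\mathbb R^{n_x}$, parameter $\theta\in\mathbb R^{n_p}$, a known scalar input $u$, and rational $A,B,c,p,q$. The nonlinearity is fixed:

$$
\begin{aligned}
F(a,v)&=\big|a+3v+2|v|\big|+6|v|+v\\
&=\max\{a+12v,\ a-4v,\ -a+2v,\ -a-6v\}.
\end{aligned}\tag{2}
$$

Stechlinski, Eisa and Abdelfattah [14] introduced the L-SERC test, using lexicographic differentiation [7], [10]. It has since been extended to differential-algebraic equations [1]. The test computes a sensitivity matrix for a chosen probing direction, and its conclusion is partial identifiability. Those authors observe, through the example $y=|\theta|$, that positive tests need not imply structural identifiability. They respond with an algorithm that probes more directions and nearby parameters, and they ask for a test that certifies unidentifiability. This leaves open whether a better procedure could settle the question in either direction.

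Known lower bounds use richer nonsmoothness than (2). Collins and van Schuppen [4] obtain undecidability of observability for hybrid systems that simulate Turing machines. Froese, Grillo and Skutella [5] prove that injectivity of a ReLU layer is coNP-complete, but that problem is solvable in polynomial time for any fixed number of units. On the positive side, observability criteria are available for linear systems with saturated outputs [8]. Camlibel, Pang and Shen [3] give finitely verifiable conditions for short-time observability of conewise linear systems and analyze the bimodal case further.

We restrict (1) to systems whose four linear pieces are each identifiable. With enough generic sampling times, such systems pass every L-SERC test, so their smooth counterparts would all be locally identifiable. Within this class we prove the following.

- Identifiability at a given rational parameter is $\Sigma^0_2$-hard for a single system (Theorem IV.1). Hence neither answer has a complete system of checkable certificates. The horizon is $[0,1]$ with a fixed $C^\infty$ input, or $[0,\infty)$ with $u\equiv1$.
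- For $u\equiv1$ on $[0,1]$ and nilpotent $A$, identifiability at the origin is $\forall\mathbb R$-complete (Theorem IV.2).
- In the latter setting, a globally identifiable system can be unidentifiable at the origin from every sampling set that is not dense (Theorem IV.3).

Theorem V.1 shows that the second absolute value is needed for the results at the origin, assuming $\exists\mathbb R\ne\forall\mathbb R$ in the case of Theorem IV.2.

Several ingredients are borrowed. Representing Diophantine unknowns as roots of a polynomial in time follows Karimov, Kelmendi, Ouaknine and Worrell [6, Theorem 7], who treat discrete linear systems with a semialgebraic set of initial states. Forcing integrality through trigonometric zeros goes back to Richardson [11]. We also use Kronecker substitution and the usual rank-one lifting of quadratic equations. The obstacle here is that the initial states in (1) fill a linear space, so no nonlinear constraint can be imposed on them. The new step is to make one sign condition, between two scalar signals, enforce arbitrarily many polynomial constraints.

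Section II describes the class of systems, and Section III gives the encoding. The lower bounds follow in Section IV. Section V treats one absolute value, and Section VI discusses the scope of the results.

## II. Systems That Pass Every L-SERC Test

We begin by fixing the experiments.

**Assumption II.1.** The horizon $\mathcal T$ and the input $u$ are one of the following:

- **E1:** $\mathcal T=[0,1]$ and $u\equiv1$.
- **E2:** $\mathcal T=[0,1]$ and $u(t)=e^{-\tau}(1+\cos\tau)$, where $\tau=t/(1-t)$, with $u(1)=0$.
- **E3:** $\mathcal T=[0,\infty)$ and $u(t)=1+\cos t$.
- **E4:** $\mathcal T=[0,\infty)$ and $u\equiv1$.

In E1–E3, the matrix $A$ is nilpotent.

Experiments E1 and E2 satisfy the standing assumptions of [14]. Each input is $C^\infty$, bounded, nonnegative, analytic in the interior of $\mathcal T$, and positive on a dense set. Moreover, for polynomials $P_0,P_1$,

$$
P_0+uP_1=0\ \text{ on an open interval}\quad\Longrightarrow\quad P_0+P_1\equiv0. \tag{3}
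$$

This is clear for $u\equiv1$. In E2 and E3, analytic continuation makes $P_0$ vanish at the infinitely many zeros of $u$, so in fact $P_0=P_1=0$.

**Definition II.2** ([14]). The system is *identifiable at $\theta^*$* if $\theta\mapsto y(\cdot;\theta)$ is injective on some neighborhood of $\theta^*$. A *collision* is a pair of distinct parameters with the same output on $\mathcal T$.

Since $y(t;\alpha\theta)=\alpha y(t;\theta)$ for $\alpha\ge0$, system (1) is identifiable at $0$ if and only if it has no collision at all.

We next recall the test. Given a function $f$, a point $\theta^*$, and a matrix $M=[m_1\ \cdots\ m_k]$ of full row rank, form the successive directional derivatives

$$f^{(0)}=f'(\theta^*;\cdot),\qquad f^{(j)}=[f^{(j-1)}]'(m_j;\cdot).$$

For lexicographically smooth $f$, which includes every finite convex function, the last map is linear [10]. Its matrix is denoted $J_{\rm L}f(\theta^*;M)$. For sampling times $t_0,\dots,t_N$ and a direction $d$, the L-SERC matrix $\Upsilon_d$ has rows $J_{\rm L}[y(t_i;\cdot)](\theta^*;[d\ \ I])$. The test is passed when $\operatorname{rank}\Upsilon_d=n_p$.

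**Definition II.3.** The *pieces* of a system are the linear maps $\theta\mapsto\ell_j(\cdot;\theta)$ obtained by replacing each absolute value $|w|$ by $w$ or by $-w$. The system is *piecewise identifiable* if every piece is injective.

This property can be checked by rational linear algebra. System (1) has four pieces, and $y=\max_j\ell_j$.

**Proposition II.4.** *Let (1) be piecewise identifiable. For almost every choice of $N+1\ge4n_p-3$ sampling times, $\operatorname{rank}\Upsilon_d=n_p$ at every $\theta^*$ and for every $d$. In E1, any $4n_x-3$ distinct times have this property.*

**Proof.** A directional derivative of a maximum of linear forms is the maximum of the active forms. Thus the last map in the sequence above is linear and agrees at each point with one of the forms $\ell_j(t_i;\cdot)$. A real vector space is not a finite union of proper subspaces, so this map equals one of those forms. Consequently, some piece supplies at least $n_p$ rows of $\Upsilon_d$.

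The $n_p$ coefficient functions of each piece are linearly independent. Their determinant at $n_p$ interior times is therefore a nonzero analytic function of those times. Outside a null set of sampling times, all of these finitely many determinants are nonzero.

In E1 with $4n_x-3$ times, some piece supplies $n_x$ rows. That piece takes values in the polynomials of degree less than $n_x$, so those rows have trivial kernel. ∎

**Remark II.5.** At the origin, homogeneity gives
$$y(t;d)=J_{\rm L}[y(t;\cdot)](0;[d\ \ I])\,d.$$
The Taylor-like approximation of [14] is therefore exact there, and our lower bounds at the origin apply to the first-order model itself.

The following property of $F$ will produce all collisions.

**Lemma II.6.** *For all real $a$ and $v$,*
$$av\ge15v^2\quad\Longrightarrow\quad F(a,v)=F(a,-3v)\quad\Longrightarrow\quad av\ge3v^2.$$

**Proof.** The case $v=0$ is trivial. For $v>0$, the two values are $\max\{a+12v,-a+2v\}$ and $\max\{a+12v,-a+18v\}$. They agree exactly when $a\ge3v$. For $v<0$, they are $\max\{a-4v,-a-6v\}$ and $\max\{a-36v,-a-6v\}$. They agree exactly when $a\le15v$. ∎

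**Example II.7.** In E1, let $y=\theta_1t^2+F\big(\theta_1(2t-1),\theta_2(2t-1)\big)$. Every piece is injective. Yet $(15\alpha,\alpha)$ and $(15\alpha,-3\alpha)$ collide for every $\alpha>0$, by Lemma II.6. The collision is possible because the two arguments of $F$ change sign at the same time.

## III. Encoding Polynomial Constraints in a Sensor

We now make it difficult for the two arguments of $F$ to have matching signs. The first result turns this matching into an algebraic condition.

**Lemma III.1.** *Given $k\ge1$ and $r\ge0$, one can compute, in time polynomial in $k+r$, a vector $\omega=(\omega_0,\dots,\omega_k)$ of integer polynomials with the following properties. For every $\beta\in\mathbb R^{k+1}\setminus\{0\}$ and every vector $f$ of $k+1$ real polynomials of degree at most $r$:*

*(i) $\omega^{\rm T}f\equiv0$ only if $f=0$;*

*(ii) $\omega^{\rm T}\beta$ takes both signs on $[0,1]$;*

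*(iii) if $(\omega^{\rm T}f)(\omega^{\rm T}\beta)\ge0$ on $[0,1]$, then $f(t)=\chi(t)\beta$ for a scalar polynomial $\chi$.*

**Proof.** See the Appendix.

The data to be encoded are a compact set and a family of polynomials in time.

**Assumption III.2.** The set $K=\{s\in\mathbb R^{n_s}:g_1(s)\ge0,\dots,g_l(s)\ge0\}$ is defined by rational polynomials and lies in $[-2,2]^{n_s}$. The function $\psi_s(t)$ is a rational polynomial in $(s,t)$. For each $s\in K$, the polynomial $\psi_s$ is nonzero and is nonnegative on $\mathcal T$.

Define
$$K_u=\{s\in K:\ \psi_s\ge\varepsilon u\text{ on }\mathcal T\text{ for some }\varepsilon>0\}.$$

**Theorem III.3.** *Fix one of E1–E3. From data satisfying Assumption III.2, one can compute a piecewise identifiable system (1) with the following properties.*

*(a) It is identifiable at $0$ if and only if $K_u=\emptyset$.*

*(b) From any rational $s^\circ\in K$, one can compute a rational $\theta^\circ$ such that the system is identifiable at $\theta^\circ$ if and only if $s^\circ\notin\overline{K_u}$.*

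*(c) If $\psi_s\ge\varepsilon u$ on a set $T\subseteq\mathcal T$ for some $s\in K$ and $\varepsilon>0$, then every neighborhood of $0$ contains distinct parameters whose outputs agree on $T$.*

*The system is computed in polynomial time when $\psi\equiv1$ and all $g_j$ have degree at most two.*

**Proof.** *Step 1: lifting $K$ to a sphere.* Let $D\ge1$ bound the degrees in $s$ of $\psi$ and the $g_j$. Let $w(s)$ list the monomials of degrees $1,\dots,D$. By bounding term by term, compute a positive integer $R$ for which
$$g_0(s):=R^2-\|w(s)\|^2-\sum_{j=1}^l g_j(s)\ge0\quad\text{on }[-2,2]^{n_s}.$$
Let $S\subset\mathbb R^k$ consist of the points
$$z=R^{-1}(w(s),\xi_0,\dots,\xi_l),\qquad s\in K,\quad \xi_j\in\mathbb R^4,\quad\|\xi_j\|^2=g_j(s).$$

The set $S$ is defined by rational equations of degree at most two. These are the product relations among the monomials, the equations $\|\xi_j\|^2=g_j$ for $j\ge1$ (whose right sides are affine in $w$), and $\|z\|^2=1$. With $\hat z=(1,z)$, write them as $\hat z^{\rm T}Q_j\hat z=0$ with $Q_j$ symmetric. Because the sphere equation is included, every nonzero real solution of $\beta^{\rm T}Q_j\beta=0$ for all $j$ is a multiple of some $\hat z$ with $z\in S$.

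The linear map $z\mapsto s(z)$ sends $S$ onto $K$. Every rational point of $K$ has a computable rational preimage, by the four-square theorem. If $s_n\to s(z)$ in $K$, there are preimages $z_n\to z$: rescale each nonzero $\xi_j$, and choose the others arbitrarily with the required norms.

Finally, let $\delta$ be the degree of $\psi$ in $t$. Then $\psi_{s(z)}(t)=\rho(t)^{\rm T}\hat z$ for a vector $\rho$ of rational polynomials of degree at most $\delta$.

*Step 2: the system.* Let $\mathcal X$ be the space of symmetric $(k+1)\times(k+1)$ matrices $X(t)$, with real polynomial entries of degree at most $\delta$, that satisfy the identities
$$\operatorname{tr}(Q_jX(t))=0\ \text{ for all }j,\qquad X(t)\rho(t')=X(t')\rho(t). \tag{4}$$
These are rational linear conditions on the coefficients of $X$. For each $z\in S$, the space contains
$$X_z(t):=\psi_{s(z)}(t)\,\hat z\hat z^{\rm T}.$$

Define $\nu=(\nu_0,\dots,\nu_k)$ by
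$$\nu_0=(1+t)\sum_{j=0}^kt^{j(\delta+1)},\qquad \nu_j=(1+t)\,t^{j(\delta+1)}\quad(1\le j\le k).$$
For any vector $f$,
$$f^{\rm T}\nu=(1+t)\Big(f_0+\sum_{j=1}^k(f_0+f_j)t^{j(\delta+1)}\Big).$$
If the entries of $f$ have degree at most $\delta$, the summands occupy disjoint ranges of powers of $t$. Also $z_j\ge-1$ on $S$. Hence
$$f^{\rm T}\nu\equiv0,\ \deg f\le\delta\ \Longrightarrow\ f=0;\qquad \hat z^{\rm T}\nu(t)\ge1\quad(z\in S,\ t\ge0). \tag{5}$$

The entries of $X\nu$ have degree at most $r=(k+1)(\delta+1)$. Take $\omega$ from Lemma III.1 for this $k$ and $r$. The parameter is $\theta=(X,\beta)\in\mathcal X\times\mathbb R^{k+1}$, written in a rational basis. Set
$$a_X=\omega^{\rm T}X\nu,\qquad b_\beta=\omega^{\rm T}\beta,\qquad y=t^Ha_X+F(a_X,ub_\beta), \tag{6}$$
where $H=1+r+\max_i\deg\omega_i$.

Three chains of $2H$ integrators generate $t^Ha_X$, $a_X$ and $b_\beta$. Their initial states are rational linear functions of $\theta$. Thus (6) has the form (1) with $A$ nilpotent. When $D\le2$ and $\psi\equiv1$, all dimensions and bit lengths are polynomial in the size of the data, and so is the computation.

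By Lemma III.1(i) and (5), the maps $X\mapsto a_X$ and $\beta\mapsto b_\beta$ are injective. The pieces of (6) are
$$t^Ha_X+\sigma a_X+\gamma ub_\beta,\qquad(\sigma,\gamma)\in\{(1,12),(1,-4),(-1,2),(-1,-6)\}. \tag{7}$$
If a piece vanishes, (3) gives $t^Ha_X+\sigma a_X+\gamma b_\beta=0$. The terms of degree at least $H$ give $a_X=0$, and then $b_\beta=0$. The system is therefore piecewise identifiable.

*Step 3: producing collisions.* For $z\in S$ and $\mu>0$, consider
$$(X_z,\mu\hat z)\quad\text{and}\quad(X_z,-3\mu\hat z). \tag{8}$$
The arguments $a=a_{X_z}$ and $v=ub_{\mu\hat z}$ satisfy
$$av-15v^2=\mu u\,(\omega^{\rm T}\hat z)^2\big(\psi_{s(z)}\,\hat z^{\rm T}\nu-15\mu u\big).$$
By (5) and Lemma II.6, the parameters (8) have equal outputs at every time at which $\psi_{s(z)}\ge15\mu u$.

*Step 4: classifying collisions.* We claim that every collision is, up to order,
$$(\lambda X_z,\mu\hat z),\quad(\lambda X_z,-3\mu\hat z),\qquad\text{with }\lambda\mu>0,\ z\in S,\ s(z)\in K_u. \tag{9}$$

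Let $(X,\beta)$ and $(X',\beta')$ collide. The horizon is covered by sixteen closed sets, on each of which a fixed pair of pieces is active. One of these sets contains an open interval. For the corresponding pair, (3) gives
$$t^H(a_X-a_{X'})+\sigma a_X-\sigma'a_{X'}+\gamma b_\beta-\gamma'b_{\beta'}=0.$$
Comparing degrees yields $X=X'$. Lemma III.1(i) then gives
$$(\sigma-\sigma')X\nu+\gamma\beta-\gamma'\beta'=0.$$
Since $\nu(-1)=0$, we obtain $\beta'=\kappa\beta$ with $\kappa=\gamma/\gamma'$. By (5), it follows that $(\sigma-\sigma')X=0$. The parameters are distinct, so $\beta\ne0$ and $\kappa\ne1$.

Suppose that $X=0$. By Lemma III.1(ii), the equality $F(0,v)=F(0,\kappa v)$ holds for some positive $v$ and for some negative $v$. As $F(0,v)=\max\{12v,-6v\}$ and $\kappa\neq1$, the first requires $\kappa=-2$ and the second requires $\kappa=-1/2$. This is impossible.

Hence $X\ne0$ and $\sigma=\sigma'$. By (7), $\kappa\in\{-3,-1/3\}$. Exchanging the parameters if necessary, take $\kappa=-3$. Lemma II.6 and the density of $\{u>0\}$ now give
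$$a_Xb_\beta\ge3ub_\beta^2\ge0\quad\text{on }\mathcal T. \tag{10}$$

Lemma III.1(iii) implies $X\nu=\chi\beta$. For every $\zeta\perp\beta$ we thus have $\zeta^{\rm T}X\nu=0$, and so $\zeta^{\rm T}X=0$ by (5). Since $X$ is symmetric, it is a nonzero polynomial times $\beta\beta^{\rm T}$. The trace conditions in (4) give $\beta^{\rm T}Q_j\beta=0$ for all $j$. Therefore $\beta=\mu\hat z$ and $X=\chi_1\hat z\hat z^{\rm T}$, with $z\in S$, $\mu\ne0$ and $\chi_1\ne0$.

The remaining condition in (4) reads
$$\chi_1(t)\psi_{s(z)}(t')=\chi_1(t')\psi_{s(z)}(t).$$
As $\psi_{s(z)}\ne0$, this gives $X=\lambda X_z$ with $\lambda\ne0$. Cancelling $b_\beta^2$ in (10) and using continuity, we find
$$(\lambda/\mu)\,\psi_{s(z)}\,\hat z^{\rm T}\nu\ge3u\quad\text{on }\mathcal T.$$
Thus $\lambda\mu>0$, and $\psi_{s(z)}$ dominates a positive multiple of $u$ on each bounded part of $\mathcal T$. In E3, the nonzero polynomial $\psi_{s(z)}$ is also bounded away from zero for large $t$, while $u$ is bounded. In every case $s(z)\in K_u$, which proves (9).

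*Step 5: conclusion.* Part (a) follows from Steps 3 and 4 and homogeneity. Part (c) follows from Step 3 and homogeneity.

For (b), choose a rational preimage $z^\circ$ of $s^\circ$ and put $\theta^\circ=(X_{z^\circ},0)$. If $s_n\to s^\circ$ with $s_n\in K_u$, take preimages $z_n\to z^\circ$. The pairs (8), with $\mu_n\downarrow0$ sufficiently fast, are collisions converging to $\theta^\circ$.

Conversely, suppose that collisions converge to $\theta^\circ$. By (9), $\lambda_nX_{z_n}\to X_{z^\circ}$ with $s(z_n)\in K_u$. Evaluate at a time where $\psi_{s^\circ}\ne0$, and divide the first column by its top entry. This gives $\hat z_n\to\hat z^\circ$, so $s^\circ\in\overline{K_u}$. ∎

## IV. Lower Bounds for Identifiability Tests

Every system constructed in this section is piecewise identifiable. It therefore passes all L-SERC tests in the sense of Proposition II.4.

Let $W_1,W_2,\dots$ be the standard enumeration of the recursively enumerable sets of positive integers. The index set $\{e:W_e\text{ is finite}\}$ is $\Sigma_2^0$-complete, so neither it nor its complement is recursively enumerable. The set $\{e:W_e=\emptyset\}$ is $\Pi^0_1$-complete, so it is not recursively enumerable [12].

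**Theorem IV.1.** *In each of E2, E3 and E4, the following hold.*

*(i) There are a single piecewise identifiable system (1) and a computable sequence of rational parameters $\theta_e$ such that the system is identifiable at $\theta_e$ if and only if $W_e$ is finite. Hence neither its identifiable nor its unidentifiable rational parameters are recursively enumerable.*

*(ii) There is a computable sequence of piecewise identifiable systems (1), with the same $A,c,p,q$, whose $e$th member is identifiable at $0$ if and only if $W_e=\emptyset$.*

*In E4, the eigenvalues of $A$ can be taken in $\{-1,-1\pm\mathrm i\}$.*

**Proof.** The Davis–Putnam–Robinson–Matiyasevich theorem states that every recursively enumerable relation is Diophantine [9]. It provides an integer polynomial $P$ such that, for positive integers $n_1,n_2$,
$$n_1\in W_{n_2}\iff P(n_1,\dots,n_m)=0\ \text{ for some positive integers }n_3,\dots,n_m.$$

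Take $s=(s_0,\dots,s_{m+1})\in[0,1]^{m+2}$ and put $\eta=s_1\cdots s_{m+1}$. When $\eta>0$, define
$$\tau_i=1/s_i\quad(1\le i\le m+1),\qquad h=\tau_{m+1}-\tau_m,\qquad\tau_0=-h/2.$$
With $n_i=(\tau_i-\tau_{i-1})/h$ for $1\le i\le m$, impose
$$6\le h\le7,\qquad n_i\ge1,\qquad P(n_1,\dots,n_m)=0,\qquad s_0n_2=1. \tag{11}$$
Clear the powers of $h$ from the denominators, and multiply each condition by a sufficiently high power of $\eta$. The resulting polynomial conditions are equivalent to (11) when $\eta>0$ and hold automatically when $\eta=0$. Let $K$ be the subset of the cube that they define, writing each equation as two inequalities.

*Experiment E3.* Put
$$\psi_s(t)=(t+\eta)\prod_{i=1}^{m+1}(1-s_it)^2.$$
If $s\in K_u$, then $\eta>0$ because $u(0)=2$. Also $u(\tau_i)=0$ for $1\le i\le m+1$, so these $\tau_i$ are odd multiples of $\pi$.

Conversely, suppose that $s\in K$ has these two properties. By (11), the $\tau_i$ are distinct. The zeros of $\psi_s$ in $\mathcal T$ are then double, and each is a double zero of $u$. Thus $u/\psi_s$ extends continuously to $\mathcal T$ and tends to zero at infinity. It is bounded, so $s\in K_u$.

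For $s\in K_u$, the number $h$ is a multiple of $2\pi$ in $[6,7]$. Hence $h=2\pi$ and $\tau_0=-\pi$, and all $n_i$ are positive integers. It follows that $K_u$ corresponds exactly to the positive integer zeros of $P$, through
$$s_0=\frac1{n_2},\qquad\tau_i=\pi\big(2(n_1+\dots+n_i)-1\big)\quad(1\le i\le m),\qquad\tau_{m+1}=\tau_m+2\pi.$$
For such a point, $\max_{i\ge1}s_i=1/(\pi(2n_1-1))$.

The rational point $(1/e,0,\dots,0)$ belongs to $K$. It lies in $\overline{K_u}$ exactly when $P$ has positive integer zeros with $n_2=e$ and $n_1$ arbitrarily large, that is, when $W_e$ is infinite. Theorem III.3(b) gives (i).

For (ii), add the equation $es_0=1$ and apply Theorem III.3(a). The integers $k$ and $\delta$ of the construction do not depend on $e$, so neither do $A,c,p,q$.

*Experiment E2.* Keep $K$ and use
$$\tilde\psi_s(t)=\big(t+\eta(1-t)\big)\prod_{i=1}^{m+1}(1-t-s_it)^2.$$
With $\tau=t/(1-t)$, we have
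$$\frac{u(t)}{\tilde\psi_s(t)}=e^{-\tau}(1+\tau)^{2m+3}\,\frac{1+\cos\tau}{\psi_s(\tau)}.$$
The first two factors form a positive, continuous and bounded function on $[0,\infty)$. The argument above therefore gives the same set $K_u$.

*Experiment E4.* Start with the systems built for E3. The signal $(1+\cos t)b_\beta(t)$ is annihilated by $(d^3/dt^3+d/dt)^H$, and its derivatives at $0$ are rational linear functions of $\beta$. Replace the third integrator chain by the companion system of this operator. The same output and pieces are now produced with $u\equiv1$. Replacing $A$ by $A-I$ multiplies the output and the pieces by $e^{-t}$. This preserves all identifiability properties and gives the stated eigenvalues. ∎

We turn to the simplest experiment. Recall that $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the truth of an existential sentence over the reals. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

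**Theorem IV.2.** *In E1, deciding whether a piecewise identifiable system (1) is identifiable at $0$ is $\forall\mathbb R$-complete.*

**Proof.** It is $\exists\mathbb R$-complete to decide whether equations of the forms $s_i=1$, $s_i+s_j=s_k$ and $s_is_j=1$ have a common solution with all variables in $[1/2,2]$ [2]. Let $K$ be the solution set and let $\psi\equiv1$. Then $K_u=K$, and Theorem III.3(a) gives a polynomial-time reduction to unidentifiability.

For membership, we express the existence of a collision $\theta\ne\theta'$ by an existential sentence. The eight polynomials $\ell_i(\cdot;\theta)$ and $\ell_j(\cdot;\theta')$ have degree less than $n_x$. Their nonzero pairwise differences have at most $28(n_x-1)$ roots in total. Hence the outputs agree exactly when $[0,1]$ can be divided into $28n_x$ intervals with the following property: for each interval, some $\ell_i(\cdot;\theta)$ has the same coefficients as some $\ell_j(\cdot;\theta')$ and dominates all eight polynomials there.

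A polynomial $G$ of degree less than $n_x$ is nonnegative on $[\alpha,\alpha']$ if and only if
$$(1+\xi^2)^{n_x}\,G\Big(\frac{\alpha+\alpha'\xi^2}{1+\xi^2}\Big)$$
is a sum of two squares of real polynomials in $\xi$ of degree at most $n_x$. Quantifying existentially over $\theta$, $\theta'$, the endpoints and the coefficients of these polynomials gives a sentence of polynomial size. ∎

For analytic systems, $2n_p+1$ generic experiments separate all distinguishable parameters. This is a theorem of Sontag [13], who also shows that no finite number need suffice in the $C^\infty$ class. For a smooth system, however, any samples that give full sensitivity rank do suffice locally. That local statement fails here.

**Theorem IV.3.** *In E1, there is a piecewise identifiable system (1) with no collisions and the following property. For every $T\subseteq[0,1]$ that is not dense, each neighborhood of $0$ contains distinct parameters whose outputs agree on $T$.*

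**Proof.** Take $K=[0,1]$ and $\psi_s(t)=(t-s)^2$. Then $K_u=\emptyset$, so there are no collisions. If $T$ is not dense, choose $s\in[0,1]\setminus\overline T$. Then $\psi_s$ is bounded away from zero on $T$, and Theorem III.3(c) applies. ∎

Since outputs are continuous, every dense set does determine the parameter of this system.

## V. Sensors with One Absolute Value

Keep the dynamics of (1) and Assumption II.1, and consider the output
$$y(t;\theta)=a_\theta(t)+|b_\theta(t)|,\qquad a_\theta=(c+uc')^{\rm T}x,\quad b_\theta=(p+up')^{\rm T}x, \tag{12}$$
with rational data. A negative coefficient on the absolute value can be removed by negating $y$. The pieces are $a_\theta\pm b_\theta$. Define the finite-dimensional space of pairs of functions
$$V=\{(b_\theta,-b_{\theta'}):\ a_\theta+b_\theta\equiv a_{\theta'}-b_{\theta'}\}.$$
The next result is an elementary comparison of modes, in the spirit of the bimodal analysis in [3].

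**Theorem V.1.** *Let (12) be piecewise identifiable. In each of E1–E4, the following are equivalent:*

*(a) the system is identifiable at $0$;*

*(b) $\theta\mapsto a_\theta$ is injective, and every nonzero member of $V$ has a component that is negative somewhere on $\mathcal T$;*

*(c) some finite set of sampling times determines every $\theta\in\mathbb R^{n_p}$.*

*The systems with these properties are recursively enumerable. In E1, recognizing them is in $\exists\mathbb R$.*

**Proof.** Clearly (c) implies (a).

Assume (a), so that there are no collisions. If $a_\theta=0$, then $\theta$ and $-\theta$ have the same output, and thus $\theta=0$. If a member of $V$ is nonnegative, the corresponding $\theta,\theta'$ have the same output. Then $\theta=\theta'$ and $b_\theta\ge0\ge b_\theta$, so that member is zero. This proves (b).

Assume (b). By compactness of the unit sphere of $V$, there are open intervals $J_1,\dots,J_L\subset\mathcal T$, with $L\ge1$, such that every nonzero member of $V$ has a component that is negative throughout one of them. Let $n$ be the dimension of the span of all functions $a_\theta$ and $b_\theta$. Choose $4n$ times in each $J_i$. As in Proposition II.4, a generic choice ensures that no nonzero function in this span vanishes at $n$ of the chosen times.

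Suppose that $\theta\ne\theta'$ have the same samples. At each chosen time, select signs with $|b_\theta|=\sigma b_\theta$ and $|b_{\theta'}|=\sigma'b_{\theta'}$. In each $J_i$, some pair $(\sigma,\sigma')$ occurs at least $n$ times. For that pair,
$$a_\theta+\sigma b_\theta\equiv a_{\theta'}+\sigma'b_{\theta'}. \tag{13}$$
Piecewise identifiability forces $\sigma'=-\sigma$. After exchanging $\theta$ and $\theta'$ if necessary, the pair for $J_1$ is $(+,-)$.

Thus $(b_\theta,-b_{\theta'})\in V$. This member is nonzero, since otherwise $a_\theta=a_{\theta'}$. One of its components is negative throughout some $J_i$, and the pair for that interval must be $(-,+)$. Adding the two identities (13) gives $a_\theta=a_{\theta'}$, a contradiction. This proves (c).

Rational linear algebra decides the injectivity in (b) and provides a basis of $V$. In these coordinates, the second condition in (b) holds exactly when the boundary of $[-1,1]^{\dim V}$ is covered by finitely many rational boxes of the following kind: at some rational time, one fixed component is negative at all vertices of the box. These are strict inequalities between computable reals. A search for such a cover therefore halts exactly when the condition holds.

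Finally, by separation, the same condition says that the functionals $w\mapsto w_i(t)$, for $i=1,2$ and $t\in\mathcal T$, generate the dual space $V^*$ as a convex cone. By Carathéodory's theorem, this means that each vector of a basis of $V^*$, and its negative, is a nonnegative combination of at most $\dim V$ such functionals. In E1 the functionals depend polynomially on $t$, so this is an existential sentence of polynomial size. ∎

Theorems IV.1(ii) and IV.3 thus become false for sensors of the form (12). So does Theorem IV.2, unless $\exists\mathbb R=\forall\mathbb R$.

## VI. Concluding Remarks

Full lexicographic sensitivity rank, at every parameter and in every direction, leaves structural identifiability undecidable. Theorem IV.1 applies to any algorithm, whatever directions, sampling times or derivatives it uses. On a single system, every sound positive test misses infinitely many identifiable parameters, and every sound negative test misses infinitely many unidentifiable ones. In particular, a negative test of the kind requested in [14] cannot be complete.

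These are worst-case results about Definition II.2. They do not concern partial identifiability. Nor do they rule out good performance of probing on typical models, since by (9) the colliding parameters in our examples form a null set.

Two restrictions suggest further questions. The undecidability proof on $[0,1]$ uses an input with infinitely many zeros, so it does not cover inputs that are analytic on the closed interval. The constructions also use a general matrix $B$, so they do not settle the observability case $B=I$.

## Appendix: Proof of Lemma III.1

The idea, in the spirit of the Sturm–Hurwitz theorem, is that a large oscillating term forces many sign changes. A small added term keeps the coefficients recoverable. Put
$$L=r+4k+1,\qquad M=(k+1)L,\qquad\Lambda=(k+2)(2M)^k,$$
and define
$$\Omega(t)=\prod_{j=1}^M(2Mt-2j+1),\qquad\omega_i(t)=\Lambda t^i\Omega(t)+t^{iL}\quad(0\le i\le k).$$
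These polynomials have degree at most $M+k$ and can be computed in polynomial time.

*Independence.* We prove (i) for all $f$ with entries of degree less than $L$. If $\omega^{\rm T}f=0$, then $\Omega$ divides $\sum_it^{iL}f_i$. This sum has degree less than $M=\deg\Omega$, so it is zero. Its terms occupy disjoint ranges of powers of $t$, and hence $f=0$.

*Sign changes.* Normalize $\|\beta\|_1=1$. Put $\phi(t)=\sum_i\beta_it^i$ and $b=\omega^{\rm T}\beta$. Then
$$|b-\Lambda\phi\Omega|\le1\quad\text{on }[0,1]. \tag{14}$$
At the nodes $j/M$, for $0\le j\le M$, the values of $\Omega$ are nonzero integers of alternating sign. Call a node *bad* if $|\phi|\le1/\Lambda$ there.

There are at most $k$ bad nodes. Otherwise, interpolate $\phi$ at $k+1$ of them. Each Lagrange basis polynomial is a product of $k$ linear factors, each with coefficient $\ell_1$-norm at most $2M$. This would give
$$1=\|\beta\|_1\le(k+1)(2M)^k/\Lambda<1.$$

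At every other node, (14) shows that $b$ has the sign of $\phi\Omega$. Of the $M$ open intervals between consecutive nodes, at most $2k$ have a bad endpoint, and at most $k$ contain a zero of $\phi$. On each remaining interval, $b$ has opposite signs at the endpoints. Thus $b$ has at least $M-3k>0$ distinct zeros of odd multiplicity in $(0,1)$. This proves (ii).

*Proportionality.* Let $a=\omega^{\rm T}f$ with $\deg f\le r$, and suppose that $ab\ge0$ on $[0,1]$. Then $a$ vanishes at each of those zeros, since otherwise $ab$ would change sign there. Let $\Delta$ be the monic polynomial whose roots are $M-3k$ of them. Write
$$a=\Delta a_1,\qquad b=\Delta b_1,\qquad\deg a_1\le r+4k,\quad\deg b_1\le4k,\quad b_1\ne0.$$
Then
$$\omega^{\rm T}(b_1f-a_1\beta)=b_1a-a_1b=0.$$
The entries of $b_1f-a_1\beta$ have degree at most $r+4k<L$. By independence, $b_1f=a_1\beta$. Choose $i$ with $\beta_i\ne0$ and set $\chi=f_i/\beta_i$. Then $a_1=b_1\chi$, and cancelling $b_1$ gives $f=\chi\beta$. This proves (iii). ∎
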